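# Minimax Rates for Smooth Quantile Curves at a Point, Without Density Assumptions

Claude

*Autonomous unpublished manuscript*

Local polynomial quantile regression is valued because smoother curves can be estimated faster and because boundary points are no harder than interior ones. We determine what remains of these properties when nothing is assumed about the conditional density. Suppose that there is one covariate, with density bounded away from zero and infinity, and that all conditional quantile curves lie in a Hölder ball of order $\beta$. We prove that the minimax risk for the conditional distribution at a fixed point, in Lévy distance, is $n^{-\beta_*/(2\beta_*+1)+o(1)}$. Here $\beta_*=\min\{\beta,(\beta+4)/3,5/2\}$ in the interior and $\beta_*=\min\{\beta,(\beta+2)/3,5/4\}$ at the boundary. The same rates hold for a single quantile if the sparsity is bounded at that point. For $\beta=2$, local linear check function fitting attains the optimal interior rate $n^{-2/5}$. No estimator improves on $n^{-5/12}$ in the interior, even if every quantile curve is a parabola, or on $n^{-5/14}$ at the boundary, even if every curve is a straight line. Given $\beta$ and the radius of the ball, one noncrossing estimator attains the optimal exponent at both kinds of point.

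KEY WORDS: Boundary effect; Conditional quantile; Lévy distance; Local linear regression; Minimax rate; Reference chart.

## 1. INTRODUCTION

A reference chart displays the conditional quantile curves $q_p(x)$ of a measurement $Y$ against a covariate $X$, such as age. It is often reasonable to believe that these curves are smooth. It is harder to know how they are spaced. The distribution may be narrow at one age and wide at another, and it may have atoms or gaps. We ask how accurately the chart can be estimated at a given age from the smoothness of its curves alone.

The question comes from Yu and Jones (1998), who compared two local linear estimators of such charts. For the one based on the check function of Koenker and Bassett (1978), they used the mean squared error formula of Fan, Hu, and Truong (1994). This formula involves the conditional distribution only through the curvature $q_p''(x)$ and the density $f(q_p(x)|x)$ at the point of interest. It gives errors of order $n^{-2/5}$, both in the interior and at the boundary. With polynomials of higher degree, Chaudhuri (1991) obtained the rate $n^{-\beta/(2\beta+1)}$ of Stone (1980) for curves of smoothness $\beta$.

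These results assume that the conditional density is well behaved throughout a neighborhood of the point. So do the results that hold uniformly in $p$ (Belloni, Chernozhukov, Chetverikov, and Fernández-Val 2019; Guerre and Sabbah 2012). Recent minimax theory for conditional distributions uses integrated Wasserstein loss, which averages over levels and covariate values (Dombry, Modeste, and Pic 2023; Park, Moon, and Kim 2026; Schmidt-Hieber and Zamolodtchikov 2024). An average of that kind does not say how well each centile is located at a given age.

We measure error by the Lévy distance. An error of $\epsilon$ means that every fitted centile lies, to within $\epsilon$, between the true centiles at levels $p-\epsilon$ and $p+\epsilon$. Table 1 gives the minimax exponents.

*Table 1. Exponent $a$ in the Minimax Risk $n^{-a+o(1)}$ at a Fixed Point, When All Quantile Curves Lie in a Hölder Ball of Order $\beta$*

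| Interior point | $a$ | Boundary point | $a$ |
|---|---|---|---|
| $\beta\le2$ | $\beta/(2\beta+1)$ | $\beta\le1$ | $\beta/(2\beta+1)$ |
| $2\le\beta\le7/2$ | $(\beta+4)/(2\beta+11)$ | $1\le\beta\le7/4$ | $(\beta+2)/(2\beta+7)$ |
| $\beta\ge7/2$ | $5/12$ | $\beta\ge7/4$ | $5/14$ |

Thus $\beta=2$, the smoothness that local linear fitting exploits, is the largest for which Stone's rate survives. The last row persists when the curves are known to be parabolas (interior) or straight lines (boundary). It therefore gives the minimax exponent for the intercept in the linear quantile regression model with a nonnegative covariate. To our knowledge the last two rows are new.

Section 2 sets out the model and proves a bound for the local linear estimator that needs no conditional density. Section 3 introduces an estimator that fits all levels together and states the matching lower and upper bounds. Section 4 draws conclusions, and the Appendix contains the proofs.

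## 2. LOCAL LINEAR FITTING WITHOUT A DENSITY

### 2.1 The Model and the Method

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent and identically distributed. Throughout, $X$ has a density $g$ on $[0,1]$ with $0<g_-\le g\le g_+<\infty$.

A *chart* is a family $(q_u)_{0<u\le1}$ of functions on $[0,1]$ that is nondecreasing and left-continuous in $u$ at each $x$. It determines the conditional distribution function through

$$q_u(x)\le y\iff u\le F(y|x).\tag{1}$$

We may write $Y_i=q_{U_i}(X_i)$, where the $U_i$ are independent uniform variables, independent of the design.

Let $m=\lceil\beta\rceil-1$. The class $\mathcal Q(\beta,L)$ consists of the charts in which every curve has derivatives of orders $0,\dots,m$ bounded by $L$ and satisfies

$$|q_u^{(m)}(x)-q_u^{(m)}(x')|\le L|x-x'|^{\beta-m}.$$

No regularity in $u$ is required.

Fix $x_0\in[0,1]$. The Lévy distance $d(q,\tilde q)$ at $x_0$ is the least $\epsilon$ such that

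$$F(y-\epsilon|x_0)-\epsilon\le\tilde F(y|x_0)\le F(y+\epsilon|x_0)+\epsilon\quad\text{for all }y.$$

In terms of quantiles, this says that

$$q_{p-\epsilon}(x_0)-\epsilon\le\tilde q_p(x_0)\le q_{p+\epsilon}(x_0)+\epsilon\quad\text{for all }p.\tag{2}$$

Here and in Theorem 1, a bound is void if its level lies outside $(0,1]$. Dümbgen (2003) used distances of this type for monotone regression functions.

The local linear estimator is $\hat q_p(x_0)=\hat l(x_0)$, where $\hat l$ is any affine function that minimizes

$$\sum_{i=1}^n\rho_p\{Y_i-l(X_i)\}\,K\!\left(\frac{X_i-x_0}{h}\right),\qquad \rho_p(y)=y\{p-1(y<0)\}.\tag{3}$$

We take $K$ to be a bounded symmetric density supported on $[-1,1]$.

### 2.2 Accuracy at an Interior Point

**Theorem 1.** Suppose that $nh\ge1$, that $[x_0-h,x_0+h]\subset[0,1]$, and that on this interval every $q_u'$ is Lipschitz with constant $L$. Then there is a random variable $Z$, with $EZ\le C(nh)^{-1/2}$, such that

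$$q_{p-Z}(x_0)-4Lh^2\le\hat q_p(x_0)\le q_{p+Z}(x_0)+4Lh^2$$

for all $0<p<1$ simultaneously. The constant $C$ depends only on $K$, $g_-$, and $g_+$.

The bounds are monotone in $p$, so they survive the rearrangement of Chernozhukov, Fernández-Val, and Galichon (2010). With $h=n^{-1/5}$, the rearranged estimator has expected Lévy error $O(n^{-2/5})$. Theorem 2 below shows that this is optimal for $\beta=2$, and that no estimator has such a guarantee at the boundary.

## 3. FITTING ALL LEVELS TOGETHER

### 3.1 The Method

A chart assigns a level to each observation. We look for a chart under which these levels appear uniform and unrelated to the covariate.

Put $\lambda=(\log n)^2$. Call $q\in\mathcal Q(\beta,L)$ *compatible* with the data if there are $U_1,\dots,U_n\in(0,1]$ such that $Y_i=q_{U_i}(X_i)$ and

$$\Big|\sum_{X_i\in J}\big[1\{U_i\le\phi(X_i)\}-1(U_i\le p)-\phi(X_i)+p\big]\Big|\le\lambda\Big[\Big\{\sum_{X_i\in J}|\phi(X_i)-p|\Big\}^{1/2}+1\Big].\tag{4}$$

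This must hold for every interval $J$, every $p\in[0,1]$, and every $\phi$ of one of two kinds: a constant in $[0,1]$, or $\phi(x)=F(P(x)|x)$ with $P$ a polynomial of degree at most $m$. Here $F$ is the distribution function of the chart being tested.

Our estimator is any compatible chart, or the zero chart if there is none. Its curves are smooth and do not cross. By right continuity it suffices to check countably many of the inequalities (4), so the choice can be made universally measurable.

Inverting tests based on residual signs is a familiar idea (Chernozhukov, Hansen, and Jansson 2009; Dümbgen and Johns 2004). The feature that matters here is that (4) tests *increments* between nearby levels, which are less variable than the proportion below a single curve.

### 3.2 Minimax Rates

Let $k=2$ if $0<x_0<1$, and let $k=1$ if $x_0$ is 0 or 1. Define

$$\beta_*=\min\left\{\beta,\ \frac{\beta+2k}{3},\ \frac{5k}{4}\right\},\qquad \epsilon_n=n^{-\beta_*/(2\beta_*+1)}.\tag{5}$$

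For a fixed $p\in(0,1)$, let $\mathcal Q_p(\beta,L)$ be the subclass of $\mathcal Q(\beta,L)$ in which

$$|q_u(x_0)-q_p(x_0)|\le L|u-p|\quad\text{for all }u.$$

This is the bounded sparsity condition. It holds if the conditional distribution at $x_0$ is supported on an interval and has density at least $1/L$ there.

**Theorem 2.** For every $\beta>0$, $L>0$, $x_0\in[0,1]$, and $p\in(0,1)$, there is $c>0$ such that, for large $n$,

$$\inf_{\tilde q}\sup_{\mathcal Q_p(\beta,L)}E\,d(q,\tilde q)\ge c\epsilon_n,\qquad \inf_{T}\sup_{\mathcal Q_p(\beta,L)}E|T-q_p(x_0)|\ge c\epsilon_n.$$

The infima are over all estimators. If $\beta\ge7k/4$, both bounds hold even when every curve is required to be a polynomial of degree at most $k$.

**Theorem 3.** Fix $\beta>0$, $L>0$, $x_0\in[0,1]$, and $\xi>0$. With probability $1-O(n^{-1})$, uniformly over $q\in\mathcal Q(\beta,L)$, the true chart is compatible and every compatible chart $\tilde q$ satisfies $d(q,\tilde q)\le n^\xi\epsilon_n$.

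On $\mathcal Q_p(\beta,L)$, (2) gives $|\tilde q_p(x_0)-q_p(x_0)|\le(L+1)\,d(q,\tilde q)$. The two theorems therefore combine as follows.

**Corollary 1.** The minimax Lévy risk over $\mathcal Q(\beta,L)$ is $n^{-\beta_*/(2\beta_*+1)+o(1)}$. So is the minimax absolute error for $q_p(x_0)$ over $\mathcal Q_p(\beta,L)$. For the charts of straight lines in these classes with $\beta=2$, both risks are $n^{-5/14+o(1)}$ at the boundary. For the charts of parabolas with $\beta=4$, both are $n^{-5/12+o(1)}$ in the interior.

### 3.3 Where the Exponents Come From

The following informal account may help in reading the proofs. Put $x_0=0$, and suppose that the conditional distribution has width $\gamma+x^k$. Smooth curves that do not cross can fan out linearly from a boundary point, but only quadratically from an interior point. This is the role of $k$.

Raising the central curves by $\epsilon$ changes their levels by about $\epsilon\gamma/(\gamma+x^k)$. The change is concentrated on an interval of length $h=\gamma^{1/k}$. If it were the same for all nearby levels, it would be undetectable when $nh\epsilon^2$ is small.

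For polynomial curves the change cannot be exactly the same at all these levels. The first two orders of the discrepancy can be cancelled, but a term of size $\epsilon^3/\gamma^2$ remains. It can be concealed in two ways.

- The Hölder remainder absorbs it if $\epsilon^3/\gamma^2\le h^\beta$. This gives $(\beta+2k)/3$ in (5).
- The noise in increments over a range $\gamma$ of levels hides it if $\epsilon^3/\gamma^2\le\epsilon\gamma^{1/2}$. This gives $5k/4$.

Theorem 3 shows that no configuration is harder. The third-order obstruction was suggested by the rigidity of hexagonal webs of straight lines (Graf and Sauer 1924), although we use no result from web geometry. The proof chooses an extremal scale and passes to a limit, as in the rescaling arguments of elliptic regularity theory (Simon 1997).

## 4. CONCLUSION

In the interior, our results support local linear fitting. It attains the optimal rate for bounded curvature with no condition on the conditional density. In the worst case, further smoothness and a more elaborate estimator can gain at most a factor of order $n^{1/60}$.

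At the boundary the conclusion is less favorable. Over $\mathcal Q_p(2,L)$, the curvature and the sparsity at $x_0$ are bounded, so the usual leading terms of the mean squared error can be made uniformly $O(n^{-4/5})$. Yet every estimator has worst-case mean squared error at least $cn^{-5/7}$. This does not contradict the expansions in Yu and Jones (1998), which concern a fixed smooth distribution. It shows that no method can make them uniform using only the quantities that appear in them.

Our results concern one covariate and a fixed point. Theorem 3 identifies the exponent but leaves a factor $n^{o(1)}$ undetermined. Its estimator requires $\beta$ and $L$, and we do not give an efficient algorithm for computing it.

## APPENDIX: PROOFS

### A.1 Proof of Theorem 1

Put $t=(x-x_0)/h$, $t_i=(X_i-x_0)/h$, and $K_i=K(t_i)$. Suppose that the line fitted at level $p$ satisfies $\hat l(x_0)>q_u(x_0)+4Lh^2$ for some $u\in(p,1]$. Then $\hat l>q_u$ on one half $H$ of the window, namely a half on which the linear Taylor term of $\hat l-q_u$ is nonnegative.

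As a function of $t$, $\hat l-q_p$ exceeds $4Lh^2$ at 0, and its derivative varies by at most $2Lh^2$. It is therefore either positive on $[-1,1]$ or strictly monotone. In both cases there is an affine function $\psi$, with $\max_{[-1,1]}|\psi|=1$, that has the sign of $\hat l-q_p$ at every point of the window. On $H$ we have $\psi(t)\ge\frac12\min(|t|,1-|t|)$.

Let $p_i=u$ if $t_i\in H$, and let $p_i=p$ otherwise. Consider observations in the window. If $\psi(t_i)>0$ and $U_i\le p_i$, then $Y_i<\hat l(X_i)$. If $\psi(t_i)<0$ and $U_i>p_i$, then $Y_i>\hat l(X_i)$. The derivative of (3) at $\hat l$ in the direction $-\psi$ is nonnegative, so

$$0\le\sum_iK_i\psi(t_i)\{p-1(U_i\le p_i)\}.$$

Hence $(u-p)\sum_{t_i\in H}K_i\psi(t_i)\le2S$. Here $S$ is the supremum of $|\sum K_it_i^j\{v-1(U_i\le v)\}|$ over $v\in[0,1]$ and $j\in\{0,1\}$, with the sum taken over either half of the window.

Symmetrization and Lévy's maximal inequality give $ES\le C(nh)^{1/2}$. By Chebyshev's inequality, $\sum K_i\min(|t_i|,1-|t_i|)\ge cnh$ on both halves, except on an event of probability at most $C/(nh)$. Off that event, $u-p\le CS/(nh)$. The lower inequality is symmetric. Take $Z=\min\{1,(CS+1)/(nh)\}$, and $Z=1$ on the exceptional event. ∎

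### A.2 Proof of Theorem 2

Move the origin to $x_0$, and reflect if necessary so that $x\ge0$ when $k=1$. Let $\chi$ be smooth, with values in $[0,1]$, supported in $(0,1)$, and equal to 1 near $p$. For small $h$ and $\epsilon$ put

$$\gamma=h^k,\quad\omega(x)=\gamma+x^k,\quad s(x)=\frac{\gamma}{\omega(x)},\quad\sigma(x)=\frac{\epsilon}{\omega(x)},\quad v=\frac{u-p}{\gamma},\quad Q=\tanh.$$

As a function of $x/h$, $s$ has bounded derivatives of all orders. Also $\int s^2dx\le Ch$.

We construct pairs of charts $q^\pm$ with three properties.

1. Their curves have Hölder norms of order $\beta$ bounded by a constant.
2. $q_p^\pm(0)=\text{const}\pm\epsilon\{1+o(1)\}$, and $0\le\partial_uq_u^\pm(0)\le2$.
3. The squared Hellinger distance between their conditional laws at $x$ is at most $C\epsilon^2s(x)^2$.

After multiplication by a small constant, such charts belong to $\mathcal Q_p(\beta,L)$. By property 2, their $p$th quantiles at 0 and their Lévy distance are both separated by $c\epsilon$. By property 3, the squared Hellinger distance for one observation is at most $Ch\epsilon^2$. Le Cam's two-point bound (Tsybakov 2009, chap. 2) then gives a risk of order $\epsilon$ when $nh\epsilon^2$ is a small constant. If $h=\epsilon^{1/b}$, this is the rate $n^{-b/(2b+1)}$. It remains to realize the three values of $b$ in (5). The last two are needed only when $\beta>k$.

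*The case $b=\beta$.* Take $q_u^\pm(x)=u\pm\epsilon s(x)\chi(u)$. The variables $U\pm\epsilon s\chi(U)$ have densities $1+O(\epsilon s)$ on $(0,1)$. This gives property 3, and the other two are immediate.

*The case $b=(\beta+2k)/3$.* Here $\sigma\le\epsilon/\gamma\to0$. Put $\Psi(\sigma,v)=Q(v)-\sigma^2Q''(v)/2$, which increases in $v$ because $|Q'''|\le4Q'$. Take

$$q_u^\pm(x)=\omega\,\Psi\{\sigma,\ v\pm\sigma\chi(u)\}.$$

Given $x$, the two responses are one and the same function of $U\pm\epsilon s\chi(U)$, so property 3 holds. Property 2 follows by differentiation. Taylor expansion gives

$$q_u^\pm=\omega Q(v)\pm\epsilon\chi Q'(v)+\frac{\epsilon^2s}{2\gamma}(\chi^2-1)Q''(v)+\frac{\epsilon^3s^2}{\gamma^2}E_\pm(\sigma,v,\chi),$$

where $E_\pm$ and all its derivatives are bounded. The first two terms are polynomials in $x$ with bounded coefficients. The third vanishes unless $|v|\ge c/\gamma$, so its Hölder norm is exponentially small. The fourth has Hölder norm $O(\epsilon^3\gamma^{-2}h^{-\beta})=O(1)$. This proves property 1.

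*The case $b=5k/4$.* Now $\gamma=\epsilon^{4/5}$. Take the polynomial curves

$$q_u^\pm(x)=(\gamma+x^k)\tanh v\pm\epsilon\chi(u)\operatorname{sech}^2v.$$

Property 1 is clear. We can write $q_u^\pm=\omega\tanh T_\pm$, where

$$T_\pm=v+\varphi\{\pm\sigma\chi(u),\tanh v\},\qquad\varphi(a,t)=\frac12\log\frac{1+a(1-t)}{1-a(1+t)}.$$

Here $\varphi=O(a)$ and $\partial_t\varphi=a^2+O(|a|^3)$. Since $\chi=1$ for $|v|\le c/\gamma$,

$$\frac{dT_\pm}{dv}=1+\sigma^2\operatorname{sech}^2v+O(\sigma^3\operatorname{sech}^2v+\gamma\sigma).$$

Thus $T_\pm$ maps the range of $v$ increasingly onto itself. The $q^\pm$ are therefore charts, and property 2 holds.

Because $T_\pm=v+O(\sigma)$, the density of $T_\pm$ at $z$ is

$$\gamma\{1+\sigma^2\operatorname{sech}^2z+O(\sigma^3\operatorname{sech}^2z+\gamma\sigma)\}^{-1},$$

on an interval of length $1/\gamma$. The term in $\sigma^2$ is common to the two signs. The squared Hellinger distance is therefore at most

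$$C(\gamma\sigma^6+\gamma^2\sigma^2)\le Cs^2(\epsilon^6\gamma^{-5}+\epsilon^2)=2C\epsilon^2s^2.\qquad∎$$

### A.3 Lemmas for Theorem 3

Let $G$ be the empirical distribution of the $X_i$.

**Lemma 1.** With probability $1-O(n^{-1})$, uniformly over $\mathcal Q(\beta,L)$, the true chart is compatible and

$$c|J|\le G(J)\le C|J|\quad\text{for all intervals }J\subset[0,1]\text{ with }|J|\ge\lambda/n.\tag{A.1}$$

*Proof.* Chernoff's bound on a grid gives (A.1). For (4), condition on the design, and round $p$ and the $\phi(X_i)$ up or down to multiples of $1/n$. By (1), the rounded vectors are determined by which of the $n^2$ inequalities $q_{j/n}(X_i)\le P(X_i)$ hold. These are linear in the $m+1$ coefficients of $P$, so there are $n^{O(1)}$ such vectors. There are $O(n^2)$ relevant intervals.

The summands in (4) are independent, centered, and bounded, with variances at most $|\phi(X_i)-p|$. Bernstein's inequality and a union bound give the rounded inequalities with $C\log n$ in place of $\lambda$. The indicators are monotone in $\phi$ and $p$, and rounding changes the nonrandom sums by at most 2. So (4) follows for large $n$. ∎

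The rest of the argument is deterministic. Put $\epsilon=n^\xi\epsilon_n$, where we may assume that $\xi$ is small enough that $\epsilon\to0$. **Suppose that, for infinitely many $n$, there are data satisfying (A.1) and two compatible charts $q$ and $\tilde q$ with $d(q,\tilde q)>\epsilon$.** We derive a contradiction, passing to subsequences freely.

Write $U_i$ and $\tilde U_i$ for the levels assigned by the two charts, and place the origin as in Section A.2. Extend each chart by $q_u=-L$ for $u\le0$ and $q_u=L$ for $u>1$. To keep (1) valid for all real $u$, set $F(y|x)=-\infty$ for $y<-L$ and $F(y|x)=\infty$ for $y\ge L$. Write $F[P](x)=F(P(x)|x)$.

Interchanging the charts if necessary, we can find $y_0$ and $p\in(0,1)$ such that $\tilde F(y_0+\epsilon|0)<p<F(y_0|0)-\epsilon$. Put $\delta_0=F(y_0+\epsilon/2|0)-p$, so that $\delta_0>\epsilon$. Then

$$\tilde q_p(0)-q_{p+\delta_0}(0)>\epsilon/2,\qquad q_{p+\eta}(0)-q_{p-\eta}(0)\ge\epsilon/2\quad\text{for }\eta>\delta_0.\tag{A.2}$$

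Define a signed measure and an error bound by

$$\nu(J)=\frac1n\sum_{X_i\in J}\{1(\tilde U_i\le p)-1(U_i\le p)\},\qquad e(s,J)=2\lambda\left[\left\{\frac{sG(J)}n\right\}^{1/2}+\frac1n\right].$$

**Lemma 2.** The following hold for every interval $J$.

(a) $|\nu(J)|\le e(1,J)$.

(b) Let $u$ and $u'$ be within $s$ of $p$. If $q_u<\tilde q_{u'}$ on $J$, then $\nu(J)\ge(u-u')G(J)-e(s,J)$. If $\tilde q_u<q_{u'}$ on $J$, the same bound holds for $-\nu(J)$.

(c) Let $P$ be a polynomial of degree at most $m$. If $F[P]$ and $\tilde F[P]$ are within $s$ of $p$ on $J$, then $|\nu(J)-\int_J(F[P]-\tilde F[P])\,dG|\le e(s,J)$.

*Proof.* For (a), take $\phi=0$ in (4). In (b), the strict inequality forces $u\le1$ and $u'>0$. Moreover, $U_i\le u$ implies $\tilde U_i\le u'$ when $X_i\in J$. Apply (4) to $q$ with $\phi=\max(u,0)$ and to $\tilde q$ with $\phi=\min(u',1)$. For (c), the events $U_i\le F[P](X_i)$ and $\tilde U_i\le\tilde F[P](X_i)$ both coincide with $Y_i\le P(X_i)$. Subtract the two instances of (4). ∎

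Let $\ell_0=c\,\epsilon^{1/\min(\beta,k)}$, with $c$ small. By (A.2), $\tilde q_p>q_{p+\delta_0}$ on an interval $J_0$ of length $\ell_0$ with an endpoint at 0. When $k=2$ and $\beta>1$, take the side on which the linear Taylor term of the difference is nonnegative. Since $n\ell_0\epsilon/\lambda^2\to\infty$, Lemma 2(b) gives

$$\nu(J_0)\ge c\,\delta_0\ell_0.\tag{A.3}$$

If $\beta\le k$, then $n\ell_0\epsilon^2\ge cn^\xi$, and (A.3) contradicts Lemma 2(a). From now on let $\beta>k$.

Put $\beta'=\min(\beta,k+1)$ and $h=1/(n\epsilon^2)$. Then $h^{\beta_*}\le n^{-\xi}\epsilon$, so (5) gives

$$\max\{h^{\beta'}/\epsilon,\ \ h^{5k}/\epsilon^4,\ \ h^{\beta+2k}/\epsilon^3\}\le n^{-\xi}.\tag{A.4}$$

The next lemma selects a covariate scale $\ell$, a level discrepancy $\delta$, and a range of levels $\eta$.

**Lemma 3.** For a sufficiently small fixed $\alpha>0$, there are an interval $J$, with endpoints $x_1$ and $x_1+\ell$ tending to 0, and numbers $\delta,\eta>0$ with the following properties. Put

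$$N(s)=\max_{x\in\bar J}\{q_{p+s}(x)-q_{p-s}(x)\},\quad N=N(\eta),\quad\kappa=\frac\delta\eta,\quad\theta=\lambda\left\{\Big(\frac{\eta}{n\ell}\Big)^{1/2}+\frac1{n\ell}\right\}.$$

(a) $|\nu(J)|=\delta\ell$. For each fixed $T\ge1$ and all intervals $J'\subset[x_1-T\ell,x_1+T\ell]$,
$$|\nu(J')|\le\delta\ell\{C(|J'|/\ell)^{1/3}T^{2/3-\alpha}+o(1)\},$$
where $C$ does not depend on $T$.

(b) $\kappa\to0$, $\ \ell^{\beta'}=o(N)$, $\ \theta=o(\delta\kappa^2)$, and $\ell^\beta\eta=o(N\delta\kappa^2)$.

(c) For each fixed $T\ge1$, $N(T\eta)=O(N)$. If $N=O(\ell^k)$, then $N(T\eta)\le2T^{1-\alpha}N$ for large $n$.

*Proof.* Write $A\preceq B$ if $A\le n^{C\alpha}B$ for large $n$, with $C$ depending only on $\beta$. We take $\alpha$ so small that each such factor is $o(n^\xi)$.

*Choice of $J$.* Let $r(J)=\ell_0+\sup_{x\in J}|x|$. Among subintervals of the design interval of length at least $\lambda/n$, choose $J$ to maximize

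$$|\nu(J)|\,|J|^{-1/3}\,r(J)^{\alpha-2/3}$$

to within a factor of 2. Put $\ell=|J|$, $r=r(J)$, and $\delta=|\nu(J)|/\ell$. Note that $\ell\le2r$.

Compare $J$ with $J_0$, using (A.3) and $\ell_0\ge cn^{-1/2}$. This gives

$$\delta\ge c\,n^{-\alpha/2}\delta_0(r/\ell)^{2/3}.$$

Lemma 2(a) gives $\delta\preceq(n\ell)^{-1/2}=\epsilon(h/\ell)^{1/2}$. It follows that

$$\epsilon<\delta_0<n^\alpha\delta,\qquad r^4\preceq\ell h^3,\qquad r\preceq h.\tag{A.5}$$

In particular $r\to0$.

*Choice of $\eta$.* Let $\eta_0=n^\alpha\delta$. The Taylor polynomial of degree $k$ of $q_{p+\eta_0}-q_{p-\eta_0}$ at $x_1$ is bounded on $J$ by $N(\eta_0)+C\ell^{\beta'}$. Extrapolating it to 0 and using (A.2), we get

$$\epsilon/2\le C(r/\ell)^kN(\eta_0)+Cr^{\beta'}.$$

By (A.4) and (A.5), $r^{\beta'}=o(\epsilon)$. Hence

$$N(\eta_0)\ge c\,\epsilon(\ell/r)^k\ge n^{-3}.\tag{A.6}$$

Put $\bar\eta=n^{3\alpha}\delta r^k/\epsilon$. Since $r^k\ge\ell_0^k\ge c\epsilon$, we have $\bar\eta\ge\eta_0$. Choose $\eta\ge\eta_0$ to maximize

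$$N(\eta)\,\eta^{\alpha-1}\min(1,\bar\eta/\eta)^{4/\alpha}$$

to within a factor of 2. Compare $\eta$ with $\eta_0$, using $N\le2L$ and (A.6). This shows that $\eta\le n^\alpha\bar\eta$, so that $\eta/\eta_0\le n$. It also gives

$$\frac1\kappa\preceq\frac{r^k}\epsilon,\qquad\frac\eta N\le Cn^{2\alpha}\,\frac\delta\epsilon\Big(\frac r\ell\Big)^k.\tag{A.7}$$

*Proof of (b).* We have $\kappa\le n^{-\alpha}$. Next, $\ell^{\beta'}\le Cr^{\beta'}(\ell/r)^k=o(N)$ by (A.6). From (A.4), (A.5), and (A.7),

$$\frac1{n\ell\delta\kappa^5}\preceq\frac{hr^{5k}}{\ell\epsilon^4}\preceq\frac{h^{5k}}{\epsilon^4}\le n^{-\xi},\qquad\frac{\ell^\beta\eta}{N\delta\kappa^2}\preceq\frac{r^{\beta+2k}}{\epsilon^3}\preceq n^{-\xi}.$$

The first bound gives $\theta=o(\delta\kappa^2)$, and the second gives the remaining claim.

*Proof of (a).* If $|J'|\ge\lambda/n$, use the choice of $J$ and the bound $r(J')\le3Tr$. Otherwise $|\nu(J')|\le G(J')\le C\lambda/n$, which is $o(\delta\ell)$ by (b).

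*Proof of (c).* The choice of $\eta$ gives $N(T\eta)\le2T^{1+4/\alpha}N$. It gives $N(T\eta)\le2T^{1-\alpha}N$ when $T\eta\le\bar\eta$. If $N=O(\ell^k)$, then (A.7) shows that $\eta=o(\bar\eta)$. ∎

We now work on a window $I$, the part of the design interval within a fixed multiple of $\ell$ of $x_1$, with $I\supset J$. Constants may depend on that multiple and on $\alpha$. Let $P_u$ and $\tilde P_u$ be the Taylor polynomials of degree $m$ of $q_u$ and $\tilde q_u$ at $x_1$. Their errors on $I$ are at most $\tau=L|I|^\beta$, and $\tau=o(N)$. By Lemma 3(c) and polynomial extrapolation from $J$,

$$\sup_I\,(q_{p+T\eta}-q_{p-T\eta})=O(N)\quad\text{for each fixed }T.\tag{A.8}$$

On a subinterval $I'$ of $I$, define

$$\|f\|=\sup_{J'\subset I'}\ \frac1\ell\left|\int_{J'}f\,dG\right|,$$

where the supremum is over intervals. We use the same notation when $f\,dG$ is replaced by a signed measure such as $\nu$. Let $\|H\|_V$ be the supremum of $|H|$ plus its total variation. Two facts are used repeatedly.

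- Summation by parts gives $\|fH\|\le C\|f\|\,\|H\|_V$.
- If $|I'|\ge c\ell$, then $\|\cdot\|$ is equivalent to the supremum norm on $I$ for polynomials of bounded degree. This follows from (A.1) and Markov's polynomial inequality.

For a smooth compactly supported function $w$, put $w_\eta(u)=w\{(u-p)/\eta\}$, and define

$$A_w(x)=\frac1{N\delta}\int w_\eta(u)\{\tilde q_u(x)-q_u(x)\}\,du,\qquad M_w(x)=\frac1N\int w_\eta(u)\,d_uq_u(x).$$

By (A.8), $M_w$ is bounded on $I$. Integration by parts shows that $NM_w$ has bounded Hölder norm. By Lemma 3(b), $A_w$ and $M_w$ are within $o(\kappa^2)$ of their Taylor polynomials of degree $m$, and $M_w$ is within $o(1)$ of its Taylor polynomial of degree $k$.

The next lemma shows that $\tilde q_u(x)$ behaves like $q_{u+\Delta(x)}(x)$ whenever $\Delta$ approximates $\nu$.

**Lemma 4.** Let $D$ be a function on $I'$ with $\|D\|_V=O(1)$. Then

$$\left\|A_w-DM_w+\tfrac12\kappa D^2M_{w'}-\tfrac16\kappa^2D^3M_{w''}\right\|\le C\|D-\nu/\delta\|+o(\kappa^2),$$

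where $C$ does not depend on $D$.

*Proof.* Put $\Delta=\delta D$ and $\theta_1=\theta+\|\Delta-\nu\|$. For large $n$, $\|\Delta\|_V\le\eta/2$. Choose an integer $T$ such that $w$ is supported in $[-T+3,T-3]$, and put $u_j=p+j\eta$ for $|j|\le T$. Call $[u_{-T},u_T]$ the band.

*Step 1.* We show that $|\tilde q_u-q_p|\le CN$ on $I$ for all $u$ in the band. Consider a subinterval of length $c\ell$. We cannot have $\tilde q_u>q_{u+\eta}$ throughout it, because Lemma 2(b) would give it a $\nu$-measure of order at least $\eta\ell$, contrary to Lemma 3(a). Nor can we have $\tilde q_u<q_{u-\eta}$ throughout it. By continuity and (A.8), it contains a point at which $|\tilde q_u-q_p|\le CN$. Interpolation of $\tilde P_u-P_p$ at $m+1$ such points, separated by $c\ell$, proves the claim.

*Step 2.* Let $W$ be a primitive of $w_\eta$. By (1),

$$\int w_\eta(u)\{\tilde q_u(x)-q_{u+\Delta(x)}(x)\}\,du=\int\big[W\{F(y|x)-\Delta(x)\}-W\{\tilde F(y|x)\}\big]\,dy.\tag{A.9}$$

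We show that the norm of (A.9) is at most $C(N\theta_1+\tau\eta)$.

Substitute $y=P_p(x)+t$. By Step 1, only $|t|\le CN$ contributes. Fix $t$, and put $P=P_p+t$, $f=F[P]$, and $\tilde f=\tilde F[P]$. The integrand $W(f-\Delta)-W(\tilde f)$ is always $O(\eta)$.

First discard the points $x$ at which $P$ is within $\tau$ of some $P_{u_j}$ or $\tilde P_{u_j}$. After integration over $t$, they contribute $O(\tau\eta)$. What remains is a bounded number of intervals $J'$. On each of them, $P$ stays strictly on one side of each curve $q_{u_j}$ and $\tilde q_{u_j}$. There are three cases.

(i) For some $j$, either $q_{u_j}<P<\tilde q_{u_{j-1}}$ or $\tilde q_{u_j}<P<q_{u_{j-1}}$. Lemma 2(b) gives $|\nu(J')|\ge\eta G(J')-C\theta\ell$. On the other hand, $|\nu(J')|\le\eta G(J')/2+\theta_1\ell$. So $\eta G(J')\le C\theta_1\ell$, and $J'$ contributes $O(\theta_1)$.

(ii) Case (i) fails, and $P$ lies above all or below all the curves at levels $u_j$ of one chart. Then $f$ and $\tilde f$ are both at least $u_{T-1}$ or both at most $u_{-T+1}$. The integrand vanishes.

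(iii) Both $f$ and $\tilde f$ lie in the band. Put

$$f^*=u_{-T}+\int_{u_{-T}}^{u_T}1(P_u\le P)\,du,$$

and define $\tilde f^*$ likewise. Each indicator has bounded variation in $x$, so $f^*$ and $\tilde f^*$ have variation $O(\eta)$. Moreover,

$$|f-f^*|\le\int_{u_{-T}}^{u_T}1(|P-P_u|\le\tau)\,du.$$

Thus $\ell^{-1}\int_{J'}(|f-f^*|+|\tilde f-\tilde f^*|)\,dG\le e_t$, for numbers $e_t$ with $\int e_t\,dt\le C\tau\eta$.

By Lemma 2(c), the function $\zeta=f^*-\Delta-\tilde f^*$ satisfies $\|\zeta\|\le C\theta_1+e_t$ on $J'$. Now

$$W(f^*-\Delta)-W(\tilde f^*)=\zeta H,\qquad H=\int_0^1w_\eta(\tilde f^*+s\zeta)\,ds,$$

and $\|H\|_V\le C$. So $J'$ contributes $O(\theta_1+e_t)$.

Integration over $|t|\le CN$ proves the bound on (A.9).

*Step 3.* We have

$$\int w_\eta(u)(q_{u+\Delta}-q_u)\,du=\int\{W(u)-W(u-\Delta)\}\,d_uq_u.$$

By Taylor's theorem and (A.8), this equals

$$N\delta\{DM_w-\tfrac12\kappa D^2M_{w'}+\tfrac16\kappa^2D^3M_{w''}+O(\kappa^3)\}.$$

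Add (A.9), divide by $N\delta$, and use Lemma 3(b). ∎

From here on we replace $A_w$ and $M_w$ by their Taylor polynomials of degree $m$, which does not affect Lemma 4. We take limits in the variable $z=(x-x_1)/\ell$. The design interval tends to the whole line if $k=2$, and to an interval containing $[0,\infty)$ if $k=1$. Fix a test function $w_0\ge0$ with $w_0\ge1$ on $[-1,1]$.

**Lemma 5.** Along a subsequence, $G/\ell\to G_\infty$ and $\nu/(\delta\ell)\to R\,G_\infty$, with locally uniform convergence of distribution functions. The measure $G_\infty$ has a density bounded away from zero and infinity. The function $R$ is rational, and its denominator in lowest terms has degree $k$. Moreover, $N=O(\ell^k)$.

*Proof.* By (A.1), Lemma 3(a), and the Arzelà–Ascoli theorem, the distribution functions converge along a subsequence to continuous limits $G_\infty$ and $\nu_\infty$. The first has the stated density. The second satisfies

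$$|\nu_\infty[0,1]|=1,\qquad|\nu_\infty[T/2,T]|\le CT^{1-\alpha}\quad(T\ge1).\tag{A.10}$$

We may also assume that $M_{w_0}$ converges to a polynomial $M_0$ of degree at most $k$. By the definition of $N$, $\max_{[0,1]}M_0\ge1$.

Divide $I$ into $S$ equal intervals $J'$, and let $D=\nu(J')/\{\delta G(J')\}$ on each. Lemma 3(a) gives $\|D-\nu/\delta\|\le CS^{-1/3}+o(1)$. By Lemma 4,

$$\|A_{w_0}-M_{w_0}\nu/\delta\|\le CS^{-1/3}+o(1).$$

So the polynomials $A_{w_0}$ are bounded, and we may assume that they converge to a polynomial $A_0$. Put $R=A_0/M_0$. Since $S$ and the window are arbitrary, $\nu_\infty=R\,G_\infty$ on every compact interval that avoids the zeros of $M_0$.

The distribution function of $\nu_\infty$ is finite and continuous. Hence $R$ has no pole in the limiting design interval, and the identity holds throughout that interval. By (A.10), $R$ is not identically zero and $R(z)\to0$ as $z\to\infty$. Its reduced denominator is therefore not constant. If $k=2$, this denominator has no real root, so its degree is at least 2. It divides $M_0$, so in both cases the denominator and $M_0$ have degree exactly $k$.

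Finally, the coefficient of $z^k$ in $M_{w_0}$ is $O(\ell^k/N)$, and it has a nonzero limit. So $N=O(\ell^k)$. ∎

To use the third-order term in Lemma 4, we need a much closer approximation to $\nu$. It is enough to have it on one subinterval.

**Lemma 6.** There are an interval $I'\subset J$, with $|I'|\ge c\ell$, and a function $D$ on $I'$ such that $\|D\|_V=O(1)$ and $\|D-\nu/\delta\|=o(\kappa^2)$.

*Proof.* Fill each jump of the chart $q$ with the convex combinations of $q_u$ and its right limit $q_{u+}$. This gives an ordered family of curves from $q_{p-\eta}$ to $q_{p+\eta}$ whose averages over $J$ fill an interval. That interval has length at least $cN$, because $q_{p+\eta}-q_{p-\eta}$ is nonnegative and within $2\tau=o(N)$ of a polynomial.

From this family choose curves $\Gamma_1\le\Gamma_2\le\cdots$ whose averages are $C_1\tau$ apart, where $C_1$ is a large constant. There are at least $cN/\tau$ of them. Let $v_j$ be their levels, so that $q_{v_j}\le\Gamma_j\le q_{v_j+}$. The numbers

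$$e_j=v_{j+1}-v_j+\frac1\ell\int_J\int_{p-2\eta}^{p+2\eta}1(\Gamma_j<\tilde q_s\le\Gamma_{j+1})\,ds\,dG$$

sum to at most $C\eta$. Fix $j$ with $e_j\le C\tau\eta/N$. By Lemma 3(b), $e_j=o(\delta\kappa^2)$.

The difference $\Gamma_{j+1}-\Gamma_j$ has average $C_1\tau$ and is within $2\tau$ of a polynomial. For large $C_1$, it is therefore at least $10\tau$ on an interval $J_1\subset J$ of length at least $c\ell$. Let $P$ be the Taylor polynomial of $\Gamma_j$ plus $5\tau$. On $J_1$,

$$\Gamma_j+4\tau\le P\le\Gamma_{j+1}-4\tau,\qquad v_j\le F[P]\le v_{j+1}.$$

Put $s_\pm=v_j\pm C_2\delta$, where $C_2$ is another large constant. Consider the subsets

$$\{\tilde P_{s_+}\le P+\tau\}\quad\text{and}\quad\{\tilde P_{s_-}\ge P-\tau\}$$

of $J_1$. Each is a union of boundedly many intervals. On the first, $\tilde q_{s_+}<\Gamma_{j+1}\le q_{v_j+\delta}$. On the second, $q_{v_j}\le\Gamma_j<\tilde q_{s_-}$. By Lemmas 2(b) and 3(a), each of these intervals has $G$-measure at most $C\ell/(C_2-1)$. For large $C_2$, the rest of $J_1$ therefore contains an interval $I'$ of length at least $c\ell$. On it, $s_-\le\tilde F[P]\le s_+$.

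On $I'$ define $D$ by

$$\delta D=v_j-s_--\int_{s_-}^{s_+}1(\tilde P_s\le P)\,ds.$$

Then $\|D\|_V=O(1)$. The indicator differs from $1(\tilde q_s\le P)$ only if $\Gamma_j<\tilde q_s\le\Gamma_{j+1}$. Hence

$$\|\delta D-(F[P]-\tilde F[P])\|\le Ce_j.$$

Lemma 2(c) now gives $\|\delta D-\nu\|\le C(e_j+\theta)=o(\delta\kappa^2)$. ∎

### A.4 Proof of Theorem 3

Take $I'$ and $D$ from Lemma 6. Along a subsequence, $I'$ converges in the variable $z$ to an interval of positive length. By Helly's theorem and Lemma 5, we may assume that $D\to R$ almost everywhere on it.

For any test function $w$, put $B_w=M_w-\kappa A_{w'}/2$. Apply Lemma 4 to $w$ and to $w'$. This shows that $A_w$ and $A_{w'}$ are bounded polynomials, and that

$$\left\|A_w-DB_w+\tfrac1{12}\kappa^2D^3M_{w''}\right\|=o(\kappa^2).\tag{A.11}$$

Multiply (A.11) for $w_0$ by $B_w$, multiply (A.11) for $w$ by $B_{w_0}$, and subtract. The terms linear in $D$ cancel, leaving

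$$\left\|\frac{12}{\kappa^2}(A_{w_0}B_w-A_wB_{w_0})-D^3(M_{w''}B_{w_0}-M_{w_0''}B_w)\right\|\to0.$$

The first term is a polynomial of bounded degree, and this display shows that it is bounded. Along a subsequence it therefore converges to a polynomial. Likewise, $M_{w''}B_{w_0}-M_{w_0''}B_w$ converges to a polynomial $\Pi$, which has degree at most $2k$. It follows that $R^3\Pi$ is a polynomial. By Lemma 5, the reduced denominator of $R^3$ has degree $3k$. Hence $\Pi=0$; that is,

$$M_{w''}M_{w_0}-M_{w_0''}M_w\to0.\tag{A.12}$$

Let $x_*\in\bar J$ attain the maximum that defines $N$. By Lemma 3(c), the measures $N^{-1}d_vq_{p+\eta v}(x_*)$ converge vaguely to a measure $\mu$ on the line, along a subsequence that we may fix before choosing $w$. We have $\mu[-1,1]\ge1$. Since $N=O(\ell^k)$, Lemma 3(c) also gives

$$\mu(-T,T)\le2T^{1-\alpha}\qquad(T\ge1).\tag{A.13}$$

Evaluating (A.12) at $x_*$, we obtain

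$$\int w''\,d\mu=V\int w\,d\mu\quad\text{for every test function }w,$$

where $V=\int w_0''\,d\mu\big/\int w_0\,d\mu$. So $\mu$ has a smooth density $\phi$ that is nonnegative, is not identically zero, and solves $\phi''=V\phi$ on the whole line.

This is impossible if $V<0$. If $V=0$, then $\phi$ is a positive constant. If $V>0$, then $\phi$ grows exponentially in at least one direction. Both possibilities contradict (A.13).

Thus, for all large $n$, any two compatible charts are within $\epsilon$ of each other whenever (A.1) holds. Lemma 1 completes the proof. ∎

## REFERENCES

Belloni, A., Chernozhukov, V., Chetverikov, D., and Fernández-Val, I. (2019), "Conditional Quantile Processes Based on Series or Many Regressors," *Journal of Econometrics*, 213, 4–29.

Chaudhuri, P. (1991), "Nonparametric Estimates of Regression Quantiles and Their Local Bahadur Representation," *The Annals of Statistics*, 19, 760–777.

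Chernozhukov, V., Fernández-Val, I., and Galichon, A. (2010), "Quantile and Probability Curves Without Crossing," *Econometrica*, 78, 1093–1125.

Chernozhukov, V., Hansen, C., and Jansson, M. (2009), "Finite Sample Inference for Quantile Regression Models," *Journal of Econometrics*, 152, 93–103.

Dombry, C., Modeste, T., and Pic, R. (2023), "Stone's Theorem for Distributional Regression in Wasserstein Distance," arXiv:2302.00975.

Dümbgen, L. (2003), "Optimal Confidence Bands for Shape-Restricted Curves," *Bernoulli*, 9, 423–449.

Dümbgen, L., and Johns, R. B. (2004), "Confidence Bands for Isotonic Median Curves Using Sign Tests," *Journal of Computational and Graphical Statistics*, 13, 519–533.

Fan, J., Hu, T.-C., and Truong, Y. K. (1994), "Robust Nonparametric Function Estimation," *Scandinavian Journal of Statistics*, 21, 433–446.

Graf, H., and Sauer, R. (1924), "Über dreifache Geradensysteme in der Ebene, welche Dreiecksnetze bilden," *Sitzungsberichte der Bayerischen Akademie der Wissenschaften*, 119–156.

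Koenker, R., and Bassett, G. (1978), "Regression Quantiles," *Econometrica*, 46, 33–50.

Park, S., Moon, K.-S., and Kim, H. (2026), "Minimax Rates for Conditional Generative Learning Under Wasserstein Loss," arXiv:2610.35490.

Schmidt-Hieber, J., and Zamolodtchikov, P. (2024), "Generative Modelling via Quantile Regression," arXiv:2409.04231.

Simon, L. (1997), "Schauder Estimates by Scaling," *Calculus of Variations and Partial Differential Equations*, 5, 391–407.

Stone, C. J. (1980), "Optimal Rates of Convergence for Nonparametric Estimators," *The Annals of Statistics*, 8, 1348–1360.

Tsybakov, A. B. (2009), *Introduction to Nonparametric Estimation*, New York: Springer.

Yu, K., and Jones, M. C. (1998), "Local Linear Quantile Regression," *Journal of the American Statistical Association*, 93, 228–237.
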